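# On the Special Functions Required for the Height Distribution and Expected Number of Local Maxima of Isotropic Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, centered, unit-variance isotropic Gaussian field on $\mathbb R^N$ or $\mathbb S^N$, the height density of local maxima can be written with normal distribution functions of at most $\lceil N/2\rceil$ variables. We prove that this number cannot be lowered, even with arbitrary finite compositions, except at two values of a covariance parameter. At those values we also determine the exact number. On $\mathbb S^N$, the expected number of local maxima, as a function of the covariance parameter, is algebraic if and only if $N\le3$, and elementary if and only if $N\le7$.

**Keywords:** Height distribution; local maxima; isotropic Gaussian random field; Gaussian orthogonal ensemble; integration in finite terms; sphere.

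## 1. Introduction

Cheng and Schwartzman (2015) evaluated the height density and the expected number of local maxima of isotropic Gaussian fields on $\mathbb R^N$ and $\mathbb S^N$ for $N=1,2,3$. Their height density involves only the univariate normal distribution function $\Phi$ when $N\le2$, but bivariate ones enter at $N=3$. Their expected number on the sphere, by contrast, stays algebraic in the covariance parameter. We ask whether these features are intrinsic: *which special functions must an explicit formula contain in dimension $N$?*

The connection with the Gaussian orthogonal ensemble (GOE) [cf. Fyodorov (2004)] has since given formulae in every dimension. Cheng and Schwartzman (2018) covered all admissible covariances by $N$-fold integrals. Azaïs and Delmas (2022) used Pfaffians and evaluated the expected number on $\mathbb R^4$. Kuriki, Matsubara and Iso (2026) reduced the Euclidean problem to at most one-dimensional integrals of elementary and error functions. To our knowledge, no lower bound on the complexity of such formulae has been proved.

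We measure a formula by its *depth*, defined in Section 3. A formula of depth $k$ may compose elementary functions, normal distribution functions of at most $k$ variables, centered orthant probabilities in dimension at most $2k+1$, and solutions of homogeneous linear differential equations of order at most $k+1$ with rational function coefficients.

Theorems 4.1 and 5.1 show that the height density has depth exactly $\lceil N/2\rceil$, with two exceptions. The depth is $\lceil N/2\rceil-1$ for Laplace eigenfunctions, and it is $1$ when the conditional Hessian is a shifted GOE matrix. Outside these cases, the remaining integral for $N\ge3$ cannot be evaluated by error, Bessel, Airy or Gauss hypergeometric functions. Theorem 5.2 treats the expected number on the sphere. It stops being algebraic at $N=4$, stops being elementary at $N=8$, and from there on has depth exactly $\lfloor N/4\rfloor$.

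The upper bounds rearrange the Pfaffian computation of de Bruijn (1955), Chiani (2014) and the papers above. The lower bounds are the main contribution. They use the derivation method of Ax (1971), with connection forms as in Blázquez-Sanz et al. (2021). For earlier work on integration by error functions, see Cherry (1985).

## 2. Preliminary GOE Formulae

Let $\xi$ be a standard Gaussian variable, with density $\phi$. Let $\Phi_\Sigma$ be the distribution function of a centered Gaussian vector with covariance $\Sigma$, taken to be $1$ in dimension zero. Put $G_\gamma(y)=\int_{-\infty}^ye^{-\gamma t^2}dt$.

For $s\ge-1/N$, let $H_s$ be the centered symmetric Gaussian $N\times N$ matrix with
$$\mathbb E\{(H_s)_{ij}(H_s)_{kl}\}=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+s\,\delta_{ij}\delta_{kl}.$$
Thus $H_0$ is GOE and $H_{-1/N}$ is traceless. Define
$$D(s,y)=\mathbb E\big\{\det(yI-H_s)\,\mathbb 1_{\{yI-H_s\text{ is positive definite}\}}\big\}.$$
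Adding an independent multiple of $\xi I$ to $H_s$ shows that
$$D(s',y)=\mathbb E\,D(s,y+\sqrt{s'-s}\,\xi),\qquad s'\ge s.\tag{2.1}$$

Write $E=e^{-y^2/2}$ and
$$\Psi_{2m}=\frac{G_1^m}{m!},\qquad \Psi_{2m+1}=\frac{G_{1/2}G_1^m}{m!},\qquad v_j=E^j\Psi_{N-j}.$$
Also let
$$Z_n(y)=\int_{\lambda_1<\dots<\lambda_n<y}\ \prod_ie^{-\lambda_i^2/2}\prod_{i<l}(\lambda_l-\lambda_i)\,d\lambda,\qquad c_n=Z_n(\infty).$$

**Lemma 2.1.** *There are $p_0,\dots,p_N\in\mathbb Q[y]$ such that $c_ND(0,y)=\sum_jp_j(y)v_j(y)$. The polynomial $p_0$ has degree $N$, a positive leading coefficient and the parity of $N$.*

**Proof.** The GOE eigenvalue density gives $c_ND(0,y)=Z_{N+1}'(y)/E$. Let $R_0=G_{1/2}$ and $R_k=-y^{k-1}E$ for $k\ge1$. Each $R_k'/E$ is monic of degree $k$, so the integrand of $Z_n$ is $\det(R_k'(\lambda_i))$, with $0\le k<n$.

By de Bruijn's formula, $Z_n$ is the Pfaffian of the matrix $a_{kl}=\int_{-\infty}^y(R_kR_l'-R_lR_k')$, bordered by the column $(R_k)$ when $n$ is odd. With $J_r=\int_{-\infty}^yt^re^{-t^2}dt\in\mathbb Q\,G_1+\mathbb Q[y]E^2$, we have
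$$a_{0l}=G_{1/2}R_l+2J_{l-1},\qquad a_{kl}=(l-k)J_{k+l-3}\quad(1\le k<l).$$
Give $E$ and $G_{1/2}$ weight one, and $G_1$ weight two. The Pfaffian is homogeneous of weight $n$. It has degree at most one in $G_{1/2}$, which occurs only in row and column $0$. Hence $Z_n=\sum_jq_jE^j\Psi_{n-j}$ with $q_j\in\mathbb Q[y]$.

Since $Z_n$ is bounded, $q_0$ is constant. Taking $n=N+1$, differentiating and dividing by $E$ gives the expansion. Letting $y\to\infty$ shows that $p_0(y)\Psi_N(\infty)=c_N\mathbb E\det(yI-H_0)$, which proves the remaining claims. $\square$

For $0\le j\le N$ and $s>-1/N$, put
$$t_j=1+js,\qquad\theta_j=\frac j{2t_j},\qquad d_j=\Big\lceil\frac{N-j}2\Big\rceil,\qquad\epsilon_j=\mathbb 1_{\{N-j\text{ odd}\}}.$$
Let $\Delta_j$ be the $d_j\times d_j$ diagonal matrix with $\epsilon_j$ diagonal entries equal to $1$ and the others equal to $1/2$. Let $\Sigma_j=\Delta_j+(s/t_j)\mathbf 1\mathbf 1^T$. Since $\mathbf 1^T\Delta_j^{-1}\mathbf 1=N-j$, we have $\det\Sigma_j/\det\Delta_j=t_N/t_j>0$, so $\Sigma_j$ is positive definite. Define
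$$V_j(s,y)=\Psi_{N-j}(\infty)\,t_j^{-1/2}\,e^{-\theta_jy^2}\,\Phi_{\Sigma_j}(y/t_j,\dots,y/t_j),\tag{2.2}$$
and set $V_j=0$ for $j>N$.

**Lemma 2.2.** *For $s>-1/N$ and $0\le j\le N$,*
$$t_j\,\partial_yV_j=-jyV_j+\epsilon_jV_{j+1}+V_{j+2},\tag{2.3}$$
*and $\partial_sV_j=\frac12\partial_y^2V_j$. Moreover,*
$$c_ND(s,y)=\sum_{j=0}^Np_j(y+s\partial_y)V_j=\sum_{j=0}^NP_j(s,y)V_j(s,y),\tag{2.4}$$
*where the $P_j\in\mathbb Q[y,s,t_1^{-1},\dots,t_j^{-1}]$ are obtained by eliminating derivatives through (2.3). The polynomial $P_0$ has degree $N$ in $y$, and equals $\mathbb E\,p_0(y+\sqrt s\,\xi)$ when $s\ge0$.*

**Proof.** Let $s\ge0$. We have $\Psi_{N-j}(y)=\Psi_{N-j}(\infty)\Phi_{\Delta_j}(y,\dots,y)$, so completing the square gives $V_j=\mathbb E\,v_j(y+\sqrt s\,\xi)$. This proves the heat equation.

Gaussian smoothing commutes with $\partial_y$ and turns multiplication by $y$ into the operator $y+s\partial_y$. Smoothing the identity $v_j'=-jyv_j+\epsilon_jv_{j+1}+v_{j+2}$ therefore gives (2.3). Smoothing Lemma 2.1 and using (2.1) gives (2.4).

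Eliminating $\partial_yV_j$ divides by $t_j$ and never lowers the index. This gives the stated denominators, and $P_0=p_0(y+s\partial_y)1$.

Finally, all the functions are real analytic in $s>-1/N$. For $D$ this follows from (2.1) started at $-1/N$, and for $V_j$ from the positive definiteness of $\Sigma_j$. The identities thus extend to negative $s$. $\square$

**Lemma 2.3.** *Let $s=-1/N$ and $y>0$. Then (2.3), for $j<N$, and the expansion $c_ND=\sum_{j<N}P_jV_j$ hold with $V_N=0$. Each $\Phi_{\Sigma_j}$ in (2.2) is a linear combination of nonsingular normal distribution functions of fewer than $d_j$ variables.*

**Proof.** Let $s\downarrow-1/N$. Then $V_N=t_N^{-1/2}e^{-Ny^2/(2t_N)}$ tends to zero faster than any power of $t_N$. The functions $D$, $P_j$ and $V_j$, for $j<N$, converge locally uniformly in $y>0$. This gives the first claim.

In the limit, the kernel of $\Sigma_j$ is spanned by the positive vector $\Delta_j^{-1}\mathbf 1$. The coordinates of the corresponding Gaussian vector therefore cannot all exceed $y/t_j>0$. Inclusion–exclusion now expresses $\Phi_{\Sigma_j}$ through its proper marginals, which are nonsingular. $\square$

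## 3. Preliminary Differential Algebra

A *formula of depth $k\ge0$* is a finite list of complex-valued analytic functions on a real interval. Each function arises by one of the following steps, where $u$, $u_i$ and the entries of $\Sigma$ belong to the field generated over $\mathbb C(x)$ by the earlier functions:

- **(a)** a function algebraic over that field, or $e^u$, or $\log u$;
- **(b)** $\psi(u)$, where $\psi$ solves a homogeneous linear differential equation of order at most $k+1$ with coefficients in $\mathbb C(z)$;
- **(c)** $\Phi_\Sigma(u_1,\dots,u_r)$, with $r\le k$;
- **(d)** $\Phi_\Sigma(0,\dots,0)$, in dimension $r\le2k+1$.

In (c) and (d), the arguments are real and $\Sigma$ is positive definite. The *depth* of a function is the least $k$ such that, on some subinterval, it occurs in a formula of depth $k$. We shrink intervals without comment.

Depth $0$ means elementary. Depth $1$ admits $\Phi$ and, with fixed parameters, the incomplete gamma and beta, Bessel, Airy, ${}_1F_1$ and ${}_2F_1$ functions, nested in any way. Depth $2$ admits the bivariate normal distribution function and the dilogarithm.

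We use two classical theorems.

- **(O)** If primitives of elements of a differential field $K\supset\mathbb C$ of meromorphic functions are algebraically dependent over $K$, then a nontrivial constant linear combination of them lies in $K$ [Ostrowski (1946)].
- **(L)** No nontrivial linear combination of functions $G_\gamma$ with distinct $\gamma>0$ is elementary [Liouville; cf. Ritt (1948)].

Call an invertible analytic matrix $Y(z_1,\dots,z_m)$ a *block* if every $\Omega_i=(\partial_iY)Y^{-1}$ is rational in $z$.

**Lemma 3.1.** *Each non-algebraic step of a formula produces a constant linear combination of entries of a block, evaluated at elements of the field of earlier functions. For $e^u$, $\log u$ and (b), the block has size $1$, $2$ and at most $k+1$ respectively. For (c), it is indexed by the subsets of $\{1,\dots,r\}$, and $Y_{ST}=0$ unless $S\subset T$. For (d), the same holds with the subsets of even size.*

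**Proof.** In the first three cases take $e^z$, $\left(\begin{smallmatrix}1&\log z\\0&1\end{smallmatrix}\right)$ and a Wronskian matrix.

For (c), we use the system of Plackett (1954) and Koyama and Takemura (2015), in the following form. Let $Y_{ST}=\big(\prod_{i\in S}\partial_i\big)\Phi_{\Sigma_T}(z_T)$, where the subscript $T$ denotes a marginal. This vanishes unless $S\subset T$, and $Y_{SS}>0$. For $S\subset T$, it is the density of the $S$-coordinates times the conditional distribution function of the coordinates in $T\setminus S$. Hence $\partial_iY_{ST}=Y_{S\cup\{i\},T}$ for $i\notin S$, while for $i\in S$,
$$\partial_iY_{ST}=-(\Sigma_S^{-1}z_S)_i\,Y_{ST}-\sum_{l\notin S}(\Sigma_S^{-1}\Sigma_{Sl})_i\,Y_{S\cup\{l\},T}.\tag{3.1}$$
The coefficients are rational and do not depend on $T$. Also, $\partial/\partial\Sigma_{il}$ acts as $\partial_i\partial_l$ for $i\ne l$, and as $\frac12\partial_i^2$ for $i=l$. Thus $Y$ is a block in $(z,\Sigma)$.

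For (d), note that the diagonal coefficient in (3.1) is linear in $z$ and the others do not depend on $z$. At $z=0$, the operator $\partial_i\partial_l$ therefore relates row $S$ only to itself and to rows with two more elements. So the even rows satisfy a closed rational system in $\Sigma$, and their even columns form a block. The column $T=\{1,\dots,r\}$ solves the same system, so it is a constant combination of those columns. Its entry at $S=\emptyset$ is $\Phi_\Sigma(0)$. $\square$

A *graded system of length $d\ge1$* is a system
$$W_j'=\sum_{j\to l}b_{jl}\,\omega_{jl}W_l$$
on a finite directed graph whose vertices have levels in $\{0,\dots,d\}$, each arrow lowering the level by one. The $b_{jl}$ are nonzero constants, and the function $\omega_{jl}$ is called the *label* of the arrow. The system comes with functions $e_j$, linearly independent over $\mathbb C(x)$, such that all $e_j'/e_j$ and $\omega_{jl}e_j/e_l$ are rational. Let $K$ be the field generated by the $e_j$ over $\mathbb C(x)$. We consider two types.

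- *Gaussian type:* $e_j=e^{-\theta_jx^2}$, and $\omega_{jl}=e_l/e_j$ with $\theta_l>\theta_j$.
- *Algebraic type:* the $e_j$ are algebraic, and no nontrivial constant linear combination of the distinct labels has a primitive in $K$.

**Lemma 3.2.** *Let $W$ solve a graded system of length $d$, and let $u=\sum_jP_je_jW_j$ with $P_j\in\mathbb C(x)$. Suppose there is a path from a vertex $j_0$ of level $d$ with $P_{j_0}\ne0$ to a vertex $l_0$ of level $0$ with $W_{l_0}\ne0$. Suppose its labels are distinct, and no other path from $j_0$ has the same set of labels.*

*If the type is Gaussian, or if it is algebraic and $d\ge2$, then $u$ has no formula of depth $d-1$. If the type is algebraic and $d=1$, then $u$ is not algebraic.*

**Proof.** Write the system as $W'=(\sum_\nu\omega_\nu A_\nu)W$, with distinct labels $\omega_\nu$ and constant matrices $A_\nu$. Give the matrix entry $(j,l)$ the degree $\operatorname{level}(j)-\operatorname{level}(l)$, and write $O(m)$ for terms of degree at least $m$. The fundamental matrix equal to $I$ at a base point is
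$$U=I+\sum_\nu\Lambda_\nu A_\nu+O(2),\qquad\Lambda_\nu'=\omega_\nu.$$
Then $Y_*=\operatorname{diag}(e_j)\,U$ is a block in $x$, and $u=P^TY_*w$ for a constant vector $w$. At level $0$, $W_l$ is the constant $w_l$.

Suppose the conclusion fails. Fix a formula of depth $d-1$ for $u$, consisting of one algebraic step in the last case.

*Step 1: a Lie algebra.* Let $L$ be generated over $\mathbb C(x)$ by the functions in the formula, the entries of their blocks and the entries of $Y_*$. By induction on the steps, $L$ is closed under $\partial=d/dx$. For a block $Y=Y(u_1,\dots,u_m)$ and a $\mathbb C$-linear derivation $\delta$ of $L$, put
$$\Omega(\delta)=\sum_i\Omega_i(u_1,\dots,u_m)\,\delta u_i,\qquad\sigma(\delta)=Y^{-1}\big(\delta Y-\Omega(\delta)Y\big).$$
Then $\sigma(\partial)=0$. The $\Omega_i$ are rational and satisfy $\partial_i\Omega_l-\partial_l\Omega_i=[\Omega_i,\Omega_l]$. Hence
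$$\delta\Omega(\eta)-\eta\Omega(\delta)-\Omega([\delta,\eta])=[\Omega(\delta),\Omega(\eta)].$$
Expanding $[\delta,\eta]Y$ now gives
$$\sigma([\delta,\eta])=\delta\sigma(\eta)-\eta\sigma(\delta)+[\sigma(\delta),\sigma(\eta)].\tag{3.2}$$

Let $\mathcal D$ be the $L$-space of derivations of $L$ that vanish on $\mathbb C(x)$. Induction on the steps shows that, for $\delta\in\mathcal D$,
$$\sigma(\delta)=0\text{ for every block of the formula}\quad\Longrightarrow\quad\delta\text{ kills these blocks and the whole formula}.\tag{3.3}$$
Write $\sigma_*$ for the map belonging to $Y_*$, and $\boldsymbol\sigma$ for the list of all the maps, including $\sigma_*$. By (3.3), $\boldsymbol\sigma$ is $L$-linear and injective on $\mathcal D$.

By (3.2), $\partial\boldsymbol\sigma(\delta)=\boldsymbol\sigma([\partial,\delta])$, so $\boldsymbol\sigma(\mathcal D)$ is stable under $\partial$. Its reduced echelon basis is constant, because the derivative of a basis vector lies in the space and vanishes at every pivot. Therefore
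$$\mathfrak h=\{\delta\in\mathcal D:[\partial,\delta]=0\}=\{\delta\in\mathcal D:\boldsymbol\sigma(\delta)\text{ is constant}\}$$
is a finite-dimensional complex Lie algebra that spans $\mathcal D$ over $L$. By (3.2), each $\sigma$ is a representation of $\mathfrak h$.

*Step 2: a commutator that does not kill $u$.* By (O), together with (L) for Gaussian type, the $\Lambda_\nu$ are algebraically independent over $K$. So some $\delta\in\mathcal D$ kills $K$ and the $\Lambda_\mu$ with $\mu\ne\nu$, and has $\delta\Lambda_\nu=1$. For this derivation, $\sigma_*(\delta)=U^{-1}\delta U=A_\nu+O(2)$.

Recall that $\mathfrak h$ spans $\mathcal D$. A linear system with complex coefficients that is solvable over $L$ is solvable over $\mathbb C$. Hence there are $\delta_\nu\in\mathfrak h$ with
$$\sigma_*(\delta_\nu)=A_\nu+O(2).$$

For algebraic type, $\sigma_*(\mathfrak h)$ is strictly triangular, hence nilpotent. A surjection maps a Cartan subalgebra onto a Cartan subalgebra [Humphreys (1972), Section 15.4]. We may therefore choose all $\delta_\nu$ in one Cartan subalgebra $\mathfrak s$ of $\mathfrak h$. Put $\eta_\nu=\delta_\nu$.

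For Gaussian type, the functions $e^{-\theta x^2}$ with distinct $\theta$ are linearly independent over $\mathbb C(x)$. So $e^{-\theta x^2}\mapsto\theta e^{-\theta x^2}$ defines a derivation of $K$ over $\mathbb C(x)$, which extends to $L$. As above, we obtain $\tau\in\mathfrak h$ with $\sigma_*(\tau)=\operatorname{diag}(\theta_j)+O(1)$. The algebra $\sigma_*(\mathfrak h)$ is triangular, hence solvable, so it is the image of the solvable radical $\mathfrak s$ of $\mathfrak h$. Choose $\tau$ and the $\delta_\nu$ in $\mathfrak s$. For $\omega_\nu=e^{-\gamma_\nu x^2}$, put $\eta_\nu=[\delta_\nu,\tau]/\gamma_\nu$.

In both types, $\sigma_*(\eta_\nu)=A_\nu+O(2)$. Let $\omega_{\nu_1},\dots,\omega_{\nu_d}$ be the successive labels of the given path, and set
$$\eta=[\eta_{\nu_1},[\eta_{\nu_2},\dots,\eta_{\nu_d}]\dots],$$
with $\eta=\eta_{\nu_1}$ if $d=1$. Degrees above $d$ do not occur, so $\sigma_*(\eta)$ is the corresponding commutator $C$ of the $A_{\nu_i}$, and $UC=C$.

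The matrix $C$ is a signed sum of products of the $A_{\nu_i}$ in different orders. By hypothesis, only the given path contributes to row $j_0$. Thus $(Cw)_{j_0}\ne0$, and the linear independence of the $e_j$ gives
$$\eta u=\sum_jP_je_j(Cw)_j\ne0.$$

*Step 3: the same commutator kills the formula.* By (3.3), it suffices to show that $\sigma(\eta)=0$ for every block of the formula.

Let $d=1$. For algebraic type there are no such blocks. For Gaussian type, every $\sigma(\mathfrak h)$ is commutative, including that of a logarithm, and $\eta$ is a commutator.

Let $d\ge2$. Each $\sigma(\mathfrak s)$ preserves a flag with at most $d$ steps and acts by diagonal matrices on the successive quotients. For blocks of size at most $d$, this is Lie's theorem. For (c) and (d), the matrices $Y$, $\Omega_i$ and hence $\sigma(\delta)$ are supported on $S\subset T$. We filter by $|T|$, which takes at most $d$ values.

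For Gaussian type, each $\sigma(\eta_\nu)$ is a commutator in $\sigma(\mathfrak s)$, so it lowers the flag by one step. Any product of $d$ of them vanishes.

For algebraic type, decompose the representation into generalized weight spaces of the nilpotent algebra $\mathfrak s$. On the space of weight $\chi$, the operator $\sigma(\eta_\nu)-\chi(\eta_\nu)$ is nilpotent, and it is diagonalizable on the quotients of the induced flag. Hence it lowers that flag. Subtracting scalars does not change a commutator, so again $\sigma(\eta)=0$.

Thus $\eta u=0$, contradicting Step 2. $\square$

## 4. Isotropic Gaussian Fields on Euclidean Space

Let $f$ be a centered, unit-variance, $C^3$ Gaussian field on $\mathbb R^N$ with covariance $\rho(\|t-t'\|^2)$. Write $\rho'=\rho'(0)$ and $\rho''=\rho''(0)$, assume $\rho'\rho''\ne0$, and put $\kappa=-\rho'/\sqrt{\rho''}$. Let $M(f)$ be the number of local maxima in a set of unit volume, and let $h$ be their height density.

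Cheng and Schwartzman (2018, Propositions 3.3 and 3.10) show that $0<\kappa^2\le(N+2)/N$, with equality exactly for Laplace eigenfunctions. Their Lemma 3.4 and the Kac–Rice formula give
$$\mathbb E\{M(f)\}=\Big(\frac{-2\rho''}{\pi\rho'}\Big)^{N/2}D(\tfrac12,0),\qquad h(x)=\frac{\phi(x)\,D\big(\frac{1-\kappa^2}2,\frac{\kappa x}{\sqrt2}\big)}{D(\frac12,0)}.\tag{4.1}$$
For eigenfunctions, $h$ vanishes on $(-\infty,0]$, and we consider it on $(0,\infty)$.

**Theorem 4.1.** *For every $N\ge1$, the depth of $h$ equals*
$$\begin{cases}\lceil N/2\rceil&\text{if }\kappa\ne1\text{ and }\kappa^2<(N+2)/N,\\ \lceil N/2\rceil-1&\text{if }\kappa^2=(N+2)/N,\\ 1&\text{if }\kappa=1.\end{cases}$$
*In each case it is attained by a formula that uses only elementary functions and normal distribution functions of at most that many variables.*

**Proof.** By (4.1), it suffices to find the depth of $D(s,\cdot)$. We do so for every $s\ge-1/N$. The upper bounds are Lemma 2.2 for $s>-1/N$, Lemma 2.3 for $s=-1/N$, and Lemma 2.1 for $s=0$.

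Let $s=0$. By Lemma 2.1, $D(0,\cdot)$ is a nonconstant polynomial in $G_{1/2}$ and $G_1$ over $\mathbb C(y,E)$. If it were elementary, these two functions would be algebraically dependent over a differential field of elementary functions containing $E$. This contradicts (O) and (L).

Now let $s\ne0$. Put $e_j=e^{-\theta_jy^2}$ and $W_j=V_j/e_j$. By (2.3),
$$t_jW_j'=\epsilon_je^{-\gamma_{j,j+1}y^2}W_{j+1}+e^{-\gamma_{j,j+2}y^2}W_{j+2},\qquad\gamma_{jl}=\theta_l-\theta_j=\frac{l-j}{2t_jt_l}.$$
This is a graded system of Gaussian type. For $s>-1/N$, its vertices are $0,\dots,N$, with levels $d_j$. For $s=-1/N$, its vertices are $0,\dots,N-1$, with levels $d_j-1$; here we may assume $N\ge3$, since otherwise there is nothing to prove.

In both cases the level of vertex $0$ is the asserted depth, $P_0\ne0$, and all $W_j$ are positive. It remains to find a path as in Lemma 3.2.

Since $s\ne0$, the $t_j$ are strictly monotone in $j$. So are the $\gamma_{j,j+1}$, and so are the $\gamma_{j,j+2}=\gamma_{j,j+1}+\gamma_{j+1,j+2}$. There are three cases.

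- If $N$ is even, the only path from $0$ to level $0$ is $0\to2\to4\to\cdots$.
- If $N$ is odd and $s>0$, the arrow $N-1\to N$ has a strictly smaller exponent $\gamma$ than every other arrow. The only path from $0$ that uses it is $0\to2\to\dots\to N-1\to N$.
- If $N$ is odd and $s<0$, the arrow $0\to1$ has the strictly smallest exponent. The only path from $0$ to level $0$ that uses it is $0\to1\to3\to\cdots$.

Each of these paths has distinct labels and is determined by its set of labels. Lemma 3.2 gives the lower bound. $\square$

**Remark 4.2.** The bivariate distribution functions in the $N=3$ formula of Cheng and Schwartzman (2015) can thus be eliminated only when $\kappa^2\in\{1,5/3\}$. For all other admissible $\kappa$, bivariate functions still suffice at $N=4$, and trivariate ones are first needed at $N=5$. These are statements about exact formulae and not about numerical cost, since one quadrature suffices in every dimension [cf. Kuriki, Matsubara and Iso (2026)].

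## 5. Isotropic Gaussian Fields on Spheres

Let $f$ be a centered, unit-variance, $C^3$ Gaussian field on $\mathbb S^N$ with covariance $C(\langle t,t'\rangle)$. Assume that $C'=C'(1)$ and $C''=C''(1)$ are positive, and put $\kappa_1=C'/C''$ and $\kappa_2=C'^2/C''$. Then $\kappa_2-\kappa_1\le(N+2)/N$, with equality for random spherical harmonics.

Lemma 4.3 of Cheng and Schwartzman (2018) and the Kac–Rice formula give
$$\mathbb E\{M(f)\}=\frac{D\big(\frac{1+\kappa_1}2,0\big)}{(\pi\kappa_1)^{N/2}},\qquad h(x)=\frac{\phi(x)\,D\big(\frac{1+\kappa_1-\kappa_2}2,\sqrt{\kappa_2/2}\,x\big)}{D\big(\frac{1+\kappa_1}2,0\big)}.\tag{5.1}$$
The proof of Theorem 4.1 covered every $s\ge-1/N$, so it also gives the following result.

**Theorem 5.1.** *Theorem 4.1 holds on $\mathbb S^N$, with the three cases determined by $\kappa_2-\kappa_1$ in place of $\kappa^2$.*

We now regard the expected number in (5.1) as a function of $\kappa_1>0$.

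**Theorem 5.2.** *For every $N\ge1$, $\mathbb E\{M(f)\}$ is a linear combination of centered orthant probabilities in dimensions at most $\lfloor N/2\rfloor$, with coefficients algebraic over $\mathbb C(\kappa_1)$. As a function of $\kappa_1$, on any interval:*

1. *it is algebraic if and only if $N\le3$;*
2. *it is elementary if and only if $N\le7$;*
3. *it has depth exactly $\lfloor N/4\rfloor$ if $N\ge8$.*

**Proof.** We use the variable $s=(1+\kappa_1)/2$. Put
$$e_j=t_j^{-1/2},\qquad W_j(s)=\Psi_{N-j}(\infty)\Phi_{\Sigma_j}(0)>0,\qquad r_j(s)=P_j(s,0).$$
By (2.4), $c_ND(s,0)=\sum_jr_je_jW_j$. Let $j_0=0$ for even $N$ and $j_0=1$ for odd $N$, so that $d_{j_0}=\lfloor N/2\rfloor$. We first show that $j_0$ is the first index with $r_j\not\equiv0$.

We have $r_0=\mathbb E\,p_0(\sqrt s\,\xi)$. By Lemma 2.1, this is a polynomial of degree $N/2$ for even $N$, and it vanishes for odd $N$.

Let $N$ be odd. The second equality in (2.4) uses only (2.3), so it holds for every solution of (2.3). The vector $(G_{1/2},E,0,\dots,0)$ is a solution at $s=0$, and its Gaussian smoothing is a solution for $s>0$. Evaluating at $y=0$ gives
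$$r_1(s)\,t_1^{-1/2}=\mathbb E\big\{(p_0G_{1/2}+p_1E)(\sqrt s\,\xi)\big\}.$$
As $s\to\infty$, the right side is asymptotic to a positive multiple of $s^{N/2}$. Hence $r_1\not\equiv0$.

This proves the first assertion. Orthant probabilities are constant in dimension at most one. In dimensions $r=2,3$ they equal $2^{-r}+(2^{r-1}\pi)^{-1}\sum_{i<l}\arcsin\varrho_{il}$, where the $\varrho_{il}$ are the correlations. Since $\lfloor N/2\rfloor\le2\lfloor N/4\rfloor+1$, all the upper bounds follow.

For the lower bounds, let $N\ge4$. Apply (2.3) twice at $y=0$, and use the heat equation and $\epsilon_j\epsilon_{j+1}=0$. We obtain
$$\frac{dW_j}{ds}=\epsilon_j\,\frac{t_{j+1}^{-1}+t_{j+2}^{-1}}{2\sqrt{t_jt_{j+3}}}\,W_{j+3}+\frac{1}{2t_{j+2}\sqrt{t_jt_{j+4}}}\,W_{j+4},\tag{5.2}$$
where terms with index above $N$ are absent. Every arrow lowers $d_j$ by two. With vertices $j_0,\dots,N$ and levels $\lfloor d_j/2\rfloor$, this is a graded system of length $\lfloor N/4\rfloor$.

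We check that it is of algebraic type. The Galois group of $K/\mathbb C(s)$ changes the signs of $\sqrt{t_1},\dots,\sqrt{t_N}$ independently and commutes with $d/ds$. The $e_j$ transform by distinct characters, so they are linearly independent over $\mathbb C(s)$. The label of $j\to l$ is a rational function divided by $\sqrt{t_jt_l}$, so the labels of different arrows also transform by distinct characters.

If a nontrivial combination of labels had a primitive in $K$, projection onto a character would give a primitive in $K$ of a single label. But the label of $j\to l$ has a simple pole at $s=-1/(j+2)$, where $\sqrt{t_jt_l}$ is regular and nonzero. Its primitive has a logarithmic singularity there, so it is not algebraic.

All labels are distinct, so the path $j_0\to j_0+4\to\cdots$ satisfies the hypothesis of Lemma 3.2. Hence $D(\cdot,0)$ is not algebraic for $4\le N\le7$, and has no formula of depth $\lfloor N/4\rfloor-1$ for $N\ge8$. $\square$

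We finish with the first case that is not algebraic.

**Proposition 5.3.** *If $N=4$, then*
$$\begin{aligned}\mathbb E\{M(f)\}=\frac1{8\pi^3\kappa_1^2}\bigg\{&3\kappa_1^2\arccos\Big(-\frac{1+\kappa_1}{2+\kappa_1}\Big)+\frac{3(5+3\kappa_1)^2}{(3+\kappa_1)^{5/2}}\arccos\Big(-\frac{1+\kappa_1}{\sqrt{(2+\kappa_1)(5+3\kappa_1)}}\Big)\\&+\frac{(\kappa_1-1)\sqrt{3+2\kappa_1}\,(3\kappa_1^3+22\kappa_1^2+60\kappa_1+57)}{(2+\kappa_1)(3+\kappa_1)^2}\bigg\}.\end{aligned}$$
*If $\kappa_1$ is algebraic and $\kappa_1\ne1$, the expected total number of local maxima on $\mathbb S^4$ is transcendental.*

**Proof.** We have $c_4=2\pi$. The Pfaffian in Lemma 2.1 gives
$$p_0=4y^4-12y^2+3,\quad p_1=y^4+3y^2+\tfrac34,\quad p_2=3y^3-\tfrac{13}2y,\quad p_3=\tfrac12y^3+\tfrac54y,\quad p_4=y^2-2,$$
in agreement with equation (28) in the arXiv version of Azaïs and Delmas (2022). Eliminating derivatives in (2.4) gives $r_2=r_3=0$ and
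$$r_0=3(2s-1)^2,\qquad r_1=\frac{3t_3^2}{4t_1^2},\qquad r_4=\frac{(s-1)\,t_4\,(12s^3+26s^2+25s+8)}{4t_1^2t_2}.$$
Moreover, $W_4=1$ and
$$W_0=\tfrac14\arccos(-2s/t_2),\qquad W_1=\tfrac1{\sqrt2}\arccos\big(-\sqrt2\,s/\sqrt{t_2t_3}\big).$$
Substituting in (5.1) yields the formula.

The sphere $\mathbb S^4$ has volume $8\pi^2/3$, so the expected total is the expression in braces divided by $3\pi\kappa_1^2$. Suppose this total and $\kappa_1\ne1$ were both algebraic. Then the last term in braces, a nonzero algebraic number, would be a linear combination of $\pi$ and the two arccosines with algebraic coefficients. Up to a factor $i$, these three numbers are logarithms of algebraic numbers. This contradicts the theorem that a nonzero linear form in such logarithms, with algebraic coefficients, is transcendental [Baker (1975), Theorem 2.2]. $\square$

**Remark 5.4.** At $\kappa_1=1$ the expected total equals $2$, as it must for a random quadratic form. A random spherical harmonic of degree $\ell\ge2$ has $\kappa_1=(N+2)/((\ell-1)(\ell+N))$. For every $\ell\ge3$, its expected number of maxima is therefore transcendental on $\mathbb S^4$, whereas the formulae of Cheng and Schwartzman (2015) make it algebraic on $\mathbb S^2$ and $\mathbb S^3$.

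**Remark 5.5.** The upper bounds in Theorem 5.2 also apply to the Euclidean constant $D(\frac12,0)$, which thus has a closed form in arcsines for $N\le7$. The lower bounds concern the dependence on $\kappa_1$. They make no claim about this constant or about any other single value.
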